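# Linear Density Estimators Can Need Tower-Many Samples under IPM Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Uppal, Singh and Póczos showed that, under Besov integral probability metrics (IPMs), a generative adversarial network (GAN) can converge polynomially faster than every linear estimator. We determine how large this separation can be for arbitrary uniformly bounded classes of densities and discriminators. We construct a convex class of densities between $1/2$ and $3/2$, and a class of discriminators bounded by $1$, for which an idealized, exactly optimized GAN has risk at most $n^{-1/2+o(1)}$. Every linear estimator has worst-case risk at least $1/(8\log^* n)$, so the sample size it needs for accuracy $\varepsilon$ is a tower of exponentials of height about $1/(8\varepsilon)$. Among uniformly bounded problems with a polynomial minimax rate, this is the slowest possible linear rate, and the constant is sharp after normalizing by the $L^2$ radii of the classes. For convex classes that are also bounded below, we find the slowest possible linear rate when the minimax risk is $O((\log n)^\gamma/\sqrt n)$, for every $\gamma\ge0$.

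## 1 Introduction

This paper concerns the cost of restricting to linear methods when estimating a probability density. We are given independent observations $X_1,\dots,X_n$ from an unknown member $p$ of a class $\mathcal P$ of densities with respect to a probability measure $\mu$. An estimate $\hat P$ is judged by the IPM

$$d_{\mathcal F}(p,\hat P)=\sup_{f\in\mathcal F}\Big|\int fp\,d\mu-\int f\,d\hat P\Big|,$$

where $\mathcal F$ is a class of discriminators. An estimate is *linear* if it is a sum of terms that each depend on one observation. Empirical distributions, kernel estimates and series estimates with fixed tuning are all linear.

We ask how slowly the best linear estimator can converge when some other estimator converges quickly. There are two reasons for asking.

1. Uppal, Singh and Póczos [15] proved that GANs can outperform all linear estimators when $\mathcal P$ and $\mathcal F$ are Besov balls. The hypotheses of their GAN theorem make both classes uniformly bounded, and the advantage is a modest power of $n$. We keep the boundedness and find the largest advantage it permits, which is of tower type.

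2. The usual explanations for the failure of linear methods are non-convexity of the model and sparsity in a basis. General IPMs allow another obstruction, related to Banach spaces without the approximation property. It is present for convex models, even ones that can be estimated at the rate $n^{-1/2}$.

## 2 Set up and Notation

Logarithms are to base 2, except for $\ln$. Put $\mathrm{tw}(0)=1$ and $\mathrm{tw}(k+1)=2^{\mathrm{tw}(k)}$, and let $\log^*x$ be the least $k$ with $x\le \mathrm{tw}(k)$. The symbol $\lesssim$ hides a constant, and rates are compared for large $n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $P_n$ for the empirical distribution.

### 2.1 Classes and Estimators

**Definition 1.** A pair $(\mathcal P,\mathcal F)$ is *bounded* if $|f|\le1$ for all $f\in\mathcal F$ and, for some finite $B$, $p\le B$ for all $p\in\mathcal P$. It is *regular* if, in addition, $\mathcal P$ is convex and $p\ge1/B$ for all $p\in\mathcal P$. Its radii are

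$$R_g=\sup_{p\in\mathcal P}\|p-1\|,\qquad R_d=\sup_{f\in\mathcal F}\|f\|.$$

An estimator maps the sample to a finite signed measure $\hat P$, which need not belong to $\mathcal P$. We write $\hat P(f)=\int f\,d\hat P$. These integrals and the losses are assumed measurable.

**Definition 2.** An estimator has *degree at most $d$* if there are real-valued functions $T_S$ such that, for all measurable $A$,

$$\hat P(A)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le d}T_S\big((X_i)_{i\in S},A\big).$$

The case $d=1$ is the notion of linear estimator in [15, Definition 6].

### 2.2 Formal Problem Statement

Let

$$M(n)=\inf_{\hat P}\ \sup_{p\in\mathcal P}\ \mathbb E_p\,d_{\mathcal F}(p,\hat P),$$

and define $M_d(n)$ by restricting the infimum to estimators of degree at most $d$. Given a rate $\rho$, we seek the slowest decay of $M_1$ compatible with $M(n)\lesssim\rho(n)$. For regular pairs, the answer is the rate $\lambda$ in this table.

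| Regime | Bound $\rho(n)$ on the minimax risk | Slowest linear rate $\lambda(n)$ |
|---|---|---|
| I | $(\log n)^\gamma/\sqrt n,\quad 0\le\gamma<\frac12$ | $(\log n)^{\gamma-1/2}$ |
| II | $(\log n)^\gamma/\sqrt n,\quad \gamma=\frac12$ | $\log\log\log n/\log\log n$ |
| III | $(\log n)^\gamma/\sqrt n,\quad \gamma>\frac12$ | $1/\log\log\log n$ |
| IV | $n^{-\alpha},\quad 0<\alpha<\frac12$ | $1/\log^*n$ |

## 3 Related Work

**Suboptimality of linear estimators.** Donoho, Liu and MacGibbon [3] related this phenomenon to the failure of quadratic convexity in Gaussian sequence models. Donoho, Johnstone, Kerkyacharian and Picard [2] established it for Besov densities under $L^p$ loss. Juditsky and Nemirovski [9] study general convex sets and norms, and give a polyhedral estimate that can be far better than linear ones. Hayakawa and Suzuki [8] show, in regression with squared loss, that linear risk is unchanged on passing to the convex hull. They also give classes whose linear rates become arbitrarily slow as a parameter varies. Section 5 explains why $L^2$ loss cannot produce a tower-type gap in our setting.

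**Estimation under IPMs.** The closest work is [15], which builds on [10, 13]. Its GAN theorem assumes $\sigma_g>D/p_g$ and $\sigma_d>D/p_d$, in its notation, and the separation arises when $p_d'>p_g$. In that range, every exponent in its linear minimax rate [15, Theorem 7] exceeds $1/3$. Linear estimators therefore need only $O(\varepsilon^{-3})$ samples there. Our GAN is a minimum distance estimator over finitely many test functions, as in Yatracos [18] and [9].

**The approximation property.** Our lower bound adapts the telescoping traces of Enflo [4] and the random characters of Davie [1], which were devised to build Banach spaces without the approximation property. Here the construction must also keep both classes uniformly bounded and the statistical problem nearly parametric. For noiseless recovery, Werschulz and Woźniakowski [16] gave problems on which all linear algorithms fail.

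Our upper bound uses an energy increment argument, as in the Hilbert space regularity lemma of Lovász and Szegedy [11]. It also uses the link between risk and metric entropy found in Yang and Barron [17]. Gowers [7] showed that tower growth is necessary in graph regularity. We know of no earlier tower-type bound for linear estimation.

## 4 Main Results

There are three contributions.

1. We prove matching lower and upper bounds for each row of the table (Theorems 3 and 4). The lower bounds also cover estimators of higher degree.
2. We show that, without a uniform bound on the discriminators, linear estimators can be inconsistent on a nearly parametric problem (Theorem 5).
3. We show that a GAN fitted to the unregularized empirical distribution attains the fast rate in each example (Theorem 6).

### 4.1 Slowest Rates of Linear Estimators

**Theorem 3 (Lower Bound).** *For each rate $\rho$ in the table, there is a regular pair on $[0,1]$, with densities between $1/2$ and $3/2$, such that $M(n)\lesssim\rho(n)$ and*

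$$M_d(n)\gtrsim\lambda(n)/d\quad\text{uniformly in }d\ge1.$$

*In regime IV, one pair serves for every $\alpha$. It has $R_gR_d=1/4$ and satisfies*

$$M(n)\lesssim\frac{2^{\sqrt{\log n}}}{\sqrt n},\qquad M_d(n)\ge\frac1{8d\log^*n}\quad\text{for all }n\ge3,\ d\ge1.$$

The converse uses kernel estimates $\hat p=q_0+\frac1n\sum_i k(\cdot,X_i)$. The function $q_0$ and the kernel $k$ depend on $\mathcal P$, $\mathcal F$ and $n$, but not on the data.

**Theorem 4 (Upper Bound).**

*(a) If a regular pair satisfies $M(n)\lesssim\rho(n)$ for a rate in the table, then $M_1(n)\lesssim\lambda(n)$.*

*(b) If a bounded pair satisfies $M(n)\lesssim n^{-\alpha}$ for some $\alpha>0$, then*

$$\limsup_{n\to\infty}\ (\log^*n)\,M_1(n)\le\frac{R_gR_d}{2}.$$

*(c) If a bounded pair satisfies $M(n)\to0$, then $M_1(n)\to0$.*

### 4.2 Discriminators without a Uniform Bound

**Theorem 5.** *Let $\gamma>1/2$. There are a convex class of densities on $[0,1]$ between $1/2$ and $3/2$, a class of individually bounded discriminators, and $c>0$, such that*

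$$M(n)\lesssim(\log n)^\gamma/\sqrt n,\qquad M_d(n)\ge c/d\quad\text{for all }n,d\ge1.$$

### 4.3 Upper Bounds on a Generative Adversarial Network

We use the statistical model of a GAN from [10, 13, 15], in which optimization is exact. With generator class $\mathcal P$ and training discriminators $\mathcal F_n$, the estimate is

$$\hat p\in\operatorname*{argmin}_{q\in\mathcal P}\ d_{\mathcal F_n}(q,P_n).\tag{1}$$

**Theorem 6.** *For each pair constructed for Theorems 3 and 5, there are finite classes $\mathcal F_n\subset\mathcal F$ for which (1) attains the stated upper bound on $M(n)$.*

Theorems 3, 4(b) and 6 together give the following.

**Corollary 7.** *For the regime IV pair, the GAN (1) has risk at most $n^{-1/2+o(1)}$, whereas*

$$M_1(n)=\frac{1+o(1)}{8\log^*n}.$$

*In particular, the constant $1/2$ in Theorem 4(b) cannot be lowered.*

For this pair, every linear estimator has worst-case risk at least $1/40$ whenever $3\le n\le2^{65536}$.

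## 5 Discussion of Results

**Source of the gap.** The examples have a sequence of levels of rapidly increasing dimension. To a linear estimator we attach a number $\tau_j$, its average response to a perturbation at level $j$. Small bias forces $\tau_1\approx1$ and $\tau_{j+1}\approx\tau_j$. Small stochastic error forces $\tau_L\approx0$ once the dimension of level $L$ is much larger than $n$. In regime IV this happens by level $\log^*n$, so some step has size of order $1/\log^*n$.

The discriminators that link consecutive high levels have nearly zero mean under every density in $\mathcal P$. A GAN fits them automatically, because its output lies in $\mathcal P$.

**Role of the loss.** Under $L^2$ loss, a polynomial minimax rate over uniformly bounded densities implies $M_1(n)\lesssim(\log n)^{-c}$ for some $c>0$. Indeed, the proof of Lemma 11(a) gives a $\delta$-net of size exponential in a power of $1/\delta$, and one can project the empirical distribution onto its span. For a general IPM, such a projection need not have small bias.

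**Scope.** The classes are built for the purpose and are not Besov balls. The GAN (1) is an idealized estimator, and we make no claim about network size or training time. We also do not know whether the factor $1/d$ is sharp when $d$ grows with $n$.

**Conclusions.** For bounded pairs, linear estimators are consistent whenever any estimator is. However, a polynomial minimax rate guarantees them only the rate $1/\log^*n$. This is the limit of the separation in [15] for bounded problems with polynomial minimax rates.

## Appendix A. Technical Definitions and Notation

Besides Hoeffding's inequality, we use four standard facts.

- **Bernstein's polynomial inequality.** A real polynomial $q$ of degree at most $d$ satisfies $|q'(0)|\le d\max_{[-1,1]}|q|$.
- **Bernstein's tail inequality** [6]. If the $Y_i$ are i.i.d., $|Y_i|\le b$ and $\mathbb EY_i^2\le v$, their average deviates from its mean by more than $\sqrt{2vx/n}+bx/n$ with probability at most $2e^{-x}$.
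- **Fano's inequality** [14]. If a test identifies each of $Q_1,\dots,Q_J$ with probability at least $1/2$, then $\ln J\le2\max_j\mathrm{KL}(Q_j\|Q)+2\ln2$ for every probability measure $Q$.
- **The minimax theorem** [5, 12]. Take finitely many continuous affine functions on a compact convex set. If each convex combination of them is at most $\varepsilon$ somewhere, then all of them are at most $\varepsilon$ at a common point.

### A.1 Parameters

The construction uses integers $\ell_k$ for $k\ge1$, with $\ell_1=256$, and weights $a_k$ for $k\ge0$.

| Regime | $\ell_{k+1}$ | $a_k$ |
|---|---|---|
| I | $2\ell_k$ | $\frac12\,2^{k(\gamma-1/2)}$ |
| II | $(k+1)\ell_k$ | $u_k/4$ |
| III | $\lceil2\ell_k^\beta\rceil$, with $\beta=\min(2\gamma,3/2)$ | $1/2$ |
| IV | $2^{\sqrt{\ell_k}}$ | $1/2$ |

For Theorem 5, we use the first row with $\gamma>1/2$. In row IV, each $\sqrt{\ell_k}$ is an even integer. In every row,

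$$2\ell_k\le\ell_{k+1}\le2^{\sqrt{\ell_k}}.\tag{2}$$

We also need intervals $U_j\subseteq[0,1)$ of length $u_j$, with the convention $u_0=1$, and a partition of $\{0,1,2,\dots\}$ into *blocks*. Outside regime II, $U_j=[0,1)$ and all blocks are singletons. In regime II, the blocks are $\{0\}$ and $\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$, and

$$U_j=\big[j2^{-i}-1,\ (j+1)2^{-i}-1\big)\qquad\text{for }2^i\le j<2^{i+1}.$$

In all cases, $u_{j+1}\ge u_j/2$, and $u_j\ge1/j$ for $j\ge1$. The weights take a single value $a_I$ on each block $I$.

### A.2 A System of Signs

Let $N_j=2^{\ell_j}$. Take disjoint sets $Z_j$ of size $N_j$ for $j\ge1$, and put $Z_0=\emptyset$. For $k\ge0$, let $G_k=\mathbb F_2^{3\ell_{k+1}}$, and regard these sets as disjoint. Put $\delta_j=4\sqrt{\ell_{j+1}/N_j}$, which decreases in $j$ by (2).

**Lemma 8.** *There are signs $w_g(z)$, for $g\in G_k$ and $z\in Z_k\cup Z_{k+1}$, with the following properties.*

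*(a) For $z,z'\in Z_k\cup Z_{k+1}$, the average of $w_g(z)w_g(z')$ over $g\in G_k$ is $\mathbf 1\{z=z'\}$.*

*(b) For $j\ge1$ and distinct $g,g'\in G_{j-1}\cup G_j$, the average of $w_g(z)w_{g'}(z)$ over $z\in Z_j$ has absolute value at most $\delta_j$.*

*Proof.* Choose independent uniform labels $\xi_{k,z}\in G_k$ and $\xi'_{k,z}\in\mathbb F_2$, and set

$$w_g(z)=(-1)^{g\cdot\xi_{k,z}+\xi'_{k,z}}.$$

Property (a) holds for $k$ if the labels $\xi_{k,z}$ are distinct. Since $|G_k|=N_{k+1}^3$, this fails with probability at most $2/N_{k+1}$.

In (b), the products are independent uniform signs as $z$ varies. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-8\ell_{j+1}}\le2N_{j+1}^{-8}$. There are at most $2N_{j+1}^6$ pairs. The total failure probability is therefore at most $\sum_{j\ge1}6/N_j<1$. ∎

### A.3 The Classes

Let $\mu$ be the uniform product measure on

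$$[0,1)\times\prod_{j\ge1}\big(\{\pm1\}\times Z_j\big),$$

with coordinates $y$ and $(\sigma_j,\zeta_j)_{j\ge1}$. This space is generated by countably many fair bits. Binary expansion identifies it, up to null sets, with $[0,1]$ under Lebesgue measure.

For $z\in Z_j$, define

$$e_z=\mathbf 1\{y\in U_j\}\,\sigma_j\,\mathbf 1\{\zeta_j=z\}.$$

These functions are orthogonal, have mean zero, and satisfy $\|e_z\|^2=u_j/N_j$. For $g\in G_k$ and $j\in\{k,k+1\}$, put

$$\phi_{j,g}=\sum_{z\in Z_j}w_g(z)e_z,\qquad h_g=\phi_{k+1,g}+\phi_{k,g},\qquad f_g=\frac{\phi_{k+1,g}}{u_{k+1}}-\frac{\phi_{k,g}}{u_k}.$$

Since $\phi_{0,g}=0$ and $\|\phi_{j,g}\|^2=u_j$ for $j\ge1$,

$$\langle h_g,f_g\rangle=\mathbf 1\{k=0\}\qquad(g\in G_k).\tag{3}$$

Let $\mathcal S_j$ consist of the sums $\sum_{z\in Z_j}\epsilon_ze_z$ with $\epsilon_z\in\{-1,0,1\}$ and at most $N_j^{1/4}$ nonzero coefficients. Define

$$\mathcal P=\operatorname{conv}\Big\{1+\frac14\sum_{k\in I}\epsilon_kh_{g_k}\Big\},\qquad \mathcal F=\Big\{a_I\sum_{k\in I}\epsilon_kf_{g_k}\Big\}\cup\bigcup_{j\ge1}\mathcal S_j,$$

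where $I$ ranges over blocks, $g_k$ over $G_k$, and $\epsilon_k$ over $\{-1,0,1\}$.

When a block sum is expanded into terms $\phi_{j,g}$, at most two terms are nonzero at any point. This is clear for singletons. For the block $\{2^i,\dots,2^{i+1}-1\}$, levels $2^i$ and $2^{i+1}$ occur once and the intermediate levels twice. The intervals $U_j$ with $2^i\le j<2^{i+1}$ are disjoint, and $U_{2^{i+1}}\subset U_{2^i}$, which gives the claim.

Hence all densities lie between $1/2$ and $3/2$. In regimes I–IV, both $a_k/u_k$ and $a_k/u_{k+1}$ are at most $1/2$, so $|f|\le1$ on $\mathcal F$ and the pair is regular. In regime IV, $R_g=\sqrt2/4$ and $R_d=\sqrt2/2$.

## Appendix B. Proof of the Lower Bound

This appendix proves the bounds on $M_d$ in Theorems 3 and 5. The bounds on $M$ are proved in Appendix D.

**Lemma 9.** *If $N_L\ge n^4$, every estimator of degree at most $d$ has worst-case risk*

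$$\eta\ge\Big(1-\frac1{2n^2}\Big)\Big(\frac1{u_L}+4d\sum_{I:\ \min I<L}\frac1{a_I}\Big)^{-1}.\tag{4}$$

*Proof.* Assume $\eta<\infty$. Let $\mathcal C$ be the event that the $\zeta_L$-coordinates of the observations are distinct. Its probability under the uniform density is

$$\pi\ge1-\frac{n^2}{2N_L}\ge1-\frac1{2n^2}.$$

Let $V$ be the linear span of the $e_z$, and write $\mathbb E_1$ for expectation under the uniform density. For $h,f\in V$, define

$$\psi_{h,f}(\theta)=\mathbb E_1\Big[\hat P(f)\prod_{i=1}^n\big(1+\theta h(X_i)\big)\ \Big|\ \mathcal C\Big],$$

$$\Lambda(h,f)=\psi_{h,f}'(0)=\mathbb E_1\Big[\hat P(f)\sum_{i=1}^nh(X_i)\ \Big|\ \mathcal C\Big].$$

These are finite because $1\in\mathcal P$ and every $e_z$ belongs to $\mathcal F$. The form $\Lambda$ is bilinear.

*Step 1: $\psi_{h,f}$ has degree at most $d$.* Reversing all the signs $\sigma_j$ of one observation $X_i$ preserves $\mu^n$ and $\mathcal C$, and negates $h(X_i)$. The coefficient of $\theta^r$ is a sum, over sets $J$ of size $r$, of

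$$\mathbb E_1\Big[\hat P(f)\prod_{i\in J}h(X_i)\ \Big|\ \mathcal C\Big].$$

Average the integrand over the $2^r$ reversals of observations in $J$. Since $f$ is a simple function, $\hat P(f)$ is a sum of terms involving at most $d$ observations each. If $r>d$, every such term omits an index in $J$, so its contribution averages to zero.

The same symmetry shows that $\mathcal C$ has probability $\pi$ under every density $1+\theta h$ with $h\in V$.

*Step 2: $\Lambda$ is close to the inner product.* Suppose that $1+\theta h\in\mathcal P$ for $|\theta|\le1/4$, and that $af\in\mathcal F$ with $a>0$. Then $\psi_{h,f}(\theta)$ is the conditional mean of $\hat P(f)$ given $\mathcal C$ under $1+\theta h$. Thus

$$|\psi_{h,f}(\theta)-\theta\langle h,f\rangle|\le\frac{\eta}{a\pi}\qquad(|\theta|\le1/4).$$

Bernstein's polynomial inequality gives

$$|\Lambda(h,f)-\langle h,f\rangle|\le\frac{4d\eta}{a\pi}.\tag{5}$$

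*Step 3: the traces telescope.* Put

$$\tau_j=u_j^{-1}\sum_{z\in Z_j}\Lambda(e_z,e_z),\qquad\tau_0=0.$$

By Lemma 8(a), the average of $\Lambda(h_g,f_g)$ over $g\in G_k$ is exactly $\tau_{k+1}-\tau_k$.

For a block $I$, let $I'=I\cap\{0,\dots,L-1\}$. Apply (5) with $a=a_I$ to

$$h=\sum_{k\in I'}\epsilon_kh_{g_k},\qquad f=\sum_{k\in I'}\epsilon_kf_{g_k}.$$

Average over independent uniform $g_k\in G_k$ and $\epsilon_k\in\{\pm1\}$. The cross terms vanish, and (3) gives

$$\Big|\sum_{k\in I'}(\tau_{k+1}-\tau_k)-\mathbf 1\{0\in I'\}\Big|\le\frac{4d\eta}{a_I\pi}.$$

Summing over blocks yields

$$|\tau_L-1|\le\frac{4d\eta}\pi\sum_{I:\ \min I<L}\frac1{a_I}.\tag{6}$$

*Step 4: the last trace is small.* By linearity of $f\mapsto\hat P(f)$,

$$u_L\tau_L=\mathbb E_1[\hat P(f_X)\mid\mathcal C],\qquad f_X=\sum_{z\in Z_L}\Big(\sum_{i=1}^ne_z(X_i)\Big)e_z.$$

On $\mathcal C$, the coefficients of $f_X$ lie in $\{-1,0,1\}$, and at most $n\le N_L^{1/4}$ of them are nonzero. Hence $f_X\in\mathcal S_L$. Since $\int f_X\,d\mu=0$, we get $|\hat P(f_X)|\le d_{\mathcal F}(1,\hat P)$ on $\mathcal C$. Therefore $|\tau_L|\le\eta/(u_L\pi)$. Together with (6), this proves (4). ∎

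**Regimes I–III.** Take the least $L$ with $\ell_L\ge4\log n$.

- In regime I, $2^L\lesssim\log n$. The expression inverted in (4) is $O(d\,2^{L(1/2-\gamma)})$, hence $O(d(\log n)^{1/2-\gamma})$.
- In regime II, it is $O(dL)$, because $1/u_L\le L$ and the block starting at $2^i$ has $1/a_I=4\cdot2^i$. Since $\ell_L=256\,L!$, we have $L\lesssim\log\log n/\log\log\log n$.
- In regime III, it equals $1+8dL$. Since $\log\ell_k\ge\beta^{k-1}$ and $\beta>1$, we have $L\lesssim\log\log\log n$.

In each case, $\eta\gtrsim\lambda(n)/d$.

**Regime IV.** The numbers $y_k=\sqrt{\ell_k}/4$ satisfy $y_1=4$ and $y_{k+1}=2^{2y_k}/4\ge2^{y_k}$. Hence $y_k\ge\mathrm{tw}(k+1)$. For $n\ge3$, take $L=\log^*n-1\ge1$. Then $\ell_L\ge16n^2\ge4\log n$, so

$$\eta\ge\frac{1-1/(2n^2)}{1+8dL}\ge\frac1{8d(L+1)}=\frac1{8d\log^*n}.$$

The second inequality uses $L+1\le n$.

**Theorem 5.** Here $u_L=1$ and $\sum_k1/a_k<\infty$. Thus (4) gives $\eta\ge c/d$ for every $n$. ∎

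## Appendix C. Proof of the Upper Bound

Fix a bounded pair. We may assume $\mathcal F=-\mathcal F$. Write

$$\|x\|_{\mathcal F}=\sup_{f\in\mathcal F}\langle x,f\rangle\le\|x\|.$$

For regimes I–III, fix any $p_0\in\mathcal P$. For parts (b) and (c), take $p_0=1$. Let $K=\mathcal P-p_0$ and $R=\sup_{x\in K}\|x\|$. We may assume $R>0$. Note that $R=R_g$ when $p_0=1$.

### C.1 Reduction to a Prior

A *prior* is the law of a random pair $(x,f)\in K\times\mathcal F$ taking finitely many values. Its second moment operator $\Gamma v=\mathbb E[\langle x,v\rangle x]$ has finite rank and trace at most $R^2$.

Let $\Pi_t$ be the orthogonal projection onto the eigenspaces of $\Gamma$ with eigenvalue greater than $2^{-t}$. Its rank is at most $R^22^t$. Define

$$b(t)=\mathbb E\langle x-\Pi_tx,f\rangle.$$

Since $x$ lies in the range of $\Gamma$ almost surely, $b(t)=0$ for large $t$. All constants below are independent of the prior.

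**Lemma 10.** *Suppose that every prior has $b(t)\le\varepsilon$ for some $t\le\frac12\log n$. Then*

$$M_1(n)\le\varepsilon+R\sqrt B\,n^{-1/4}.$$

*Proof.* Let $\mathcal A$ be the set of Hilbert–Schmidt operators with $\|A\|_{\mathrm{HS}}^2\le R^2\sqrt n$. It is convex and weakly compact, and it contains each $\Pi_t$ with $t\le\frac12\log n$. The maps $A\mapsto\langle x-Ax,f\rangle$ are affine and weakly continuous.

By the hypothesis and the minimax theorem, any finitely many of these maps are at most $\varepsilon$ at a common point of $\mathcal A$. Compactness then gives one $A\in\mathcal A$ with $\|x-Ax\|_{\mathcal F}\le\varepsilon$ for every $x\in K$.

Let $k\in L^2(\mu\otimes\mu)$ be the kernel of $A$, and set

$$\hat p=p_0-Ap_0+\frac1n\sum_{i=1}^nk(\cdot,X_i).$$

This linear estimator has mean $p_0+A(p-p_0)$, so its bias in $\|\cdot\|_{\mathcal F}$ is at most $\varepsilon$. Also,

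$$\mathbb E_p\|\hat p-\mathbb E_p\hat p\|^2\le\frac{B\|A\|_{\mathrm{HS}}^2}{n}\le\frac{BR^2}{\sqrt n}.\qquad∎$$

### C.2 Entropy Bounds

Let $2^{H(\delta)}$ be the least number of sets of $\|\cdot\|_{\mathcal F}$-diameter at most $\delta$ needed to partition $K$. Define $H_t(\delta)$ in the same way for $\Pi_tK$.

**Lemma 11.** *Let $0<\delta<1$ and $t\ge1$.*

*(a) If $M(m)<\delta/8$, then $H(\delta)\le1+m\log B$.*

*(b) $H_t(\delta)\le R^22^t\log(1+4R/\delta)$.*

*(c) If the pair is regular, $p_0\in\mathcal P$ and $M(m)\lesssim(\log m)^\gamma/\sqrt m$, then*

$$H_t(\delta)\le C\delta^{-2}\big(t+\log(1/\delta)\big)^{2\gamma}.$$

*Proof.* (a) Take an $m$-sample estimator with risk at most $\delta/8$, and densities $p_1,\dots,p_J\in\mathcal P$ at mutual distance greater than $\delta/2$. The events $\{d_{\mathcal F}(p_j,\hat P)\le\delta/4\}$ are disjoint. The $j$th has probability at least $1/2$ under $p_j$, so its $\mu^m$-measure is at least $B^{-m}/2$. Thus $J\le2B^m$. The balls of radius $\delta/2$ around a maximal such family cover $\mathcal P$.

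(b) Apply the volumetric covering bound to the Euclidean ball of radius $R$ in the range of $\Pi_t$.

(c) We first find a small ball inside $\mathcal P$. Let $v$ lie in the range of $\Pi_t$, with $\|v\|\le2^{-t}/(2R)$. There is a $v'$ with $\Gamma v'=2v$ and $\|v'\|\le1/R$. The weight $(1+\langle x,v'\rangle)/2$ lies in $[0,1]$, and $K$ is convex and contains $0$. Hence

$$\tfrac12\mathbb Ex+v=\mathbb E\Big[\frac{1+\langle x,v'\rangle}2\,x\Big]\in K.$$

With $q=p_0+\frac12\mathbb Ex$, it follows that $q+v\in\mathcal P$ for all such $v$, including $v=0$.

Write $\rho(m)=(\log m)^\gamma/\sqrt m$, and choose $C_0$ with $M(m)<C_0\rho(m)$ for all $m\ge2$. Set

$$m=\lceil(C_12^t/\delta)^4\rceil,\qquad r=8C_0\rho(m)/\delta.$$

Since $\rho(m)\lesssim m^{-1/4}$, a large constant $C_1$ ensures $rR\le2^{-t}/(2R)$.

Let $v_1,\dots,v_J\in\Pi_tK$ be more than $\delta/2$ apart in $\|\cdot\|_{\mathcal F}$. The densities $q+rv_j$ lie in $\mathcal P$ and are more than $r\delta/2$ apart. Some $m$-sample estimator has risk at most $r\delta/8$, and so identifies $j$ with probability at least $1/2$. Moreover,

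$$\mathrm{KL}(q+rv_j\,\|\,q)\le\int\frac{r^2v_j^2}{q}\,d\mu\le Br^2R^2.$$

Fano's inequality gives

$$\ln J\le2BR^2mr^2+2\ln2\lesssim\delta^{-2}(\log m)^{2\gamma}.$$

Taking a maximal family proves (c). ∎

### C.3 Comparing Two Cutoffs

**Lemma 12.** *Let $0<\delta<1$, $t'\ge t\ge1$ and $Q=\Pi_{t'}-\Pi_t$.*

*(a) We have*

$$b(t)-b(t')\le2\delta+2^{(H_t(\delta)+H_{t'}(\delta)-t)/2}.$$

*(b) If $t'\ge H(\delta)+H_t(\delta)+2\log(1/\delta)$, then*

$$\frac{b(t)+b(t')}2\le3\delta+\frac12\big(\mathbb E\|Qx\|^2\big)^{1/2}\big(\mathbb E\|Qf\|^2\big)^{1/2}.$$

*Proof.* Let $s$ be the conditional mean of $x$ given a partition with at most $J$ cells. The second moment operator of $s$ has rank at most $J$, and it is dominated by $\Gamma$ by Jensen's inequality. Its compression to the kernel of $\Pi_r$ therefore has rank at most $J$ and norm at most $2^{-r}$. Taking the trace gives, for every $r$,

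$$\mathbb E\|s-\Pi_rs\|^2\le J2^{-r}.\tag{7}$$

We also have

$$b(t)-b(t')=\mathbb E\langle Qx,f\rangle.\tag{8}$$

(a) Condition on the cells containing $\Pi_tx$ and $\Pi_{t'}x$ in optimal partitions, so that $\log J\le H_t(\delta)+H_{t'}(\delta)$. Since $s$ is an average within one cell, $\|Q(x-s)\|_{\mathcal F}\le2\delta$. Also $\|Qs\|\le\|s-\Pi_ts\|$ and $\|f\|\le1$. Now apply (7) and (8).

(b) Condition instead on the cells containing $x$ and $\Pi_tx$. Then

$$\|x-s\|_{\mathcal F}\le\delta,\qquad\|\Pi_t(x-s)\|_{\mathcal F}\le\delta,\qquad\mathbb E\|s-\Pi_{t'}s\|^2\le\delta^2,$$

where the last bound follows from (7) and the assumption on $t'$. The decomposition

$$x-\Pi_tx=(x-s)-\Pi_t(x-s)+(s-\Pi_{t'}s)+Qs$$

gives $b(t)\le3\delta+\mathbb E\langle Qs,f\rangle$. Subtracting half of (8), we obtain

$$\frac{b(t)+b(t')}2\le3\delta+\frac12\mathbb E\langle Q(2s-x),Qf\rangle.$$

Since $s$ is a conditional mean, $\mathbb E\langle Qs,Qx\rangle=\mathbb E\|Qs\|^2$. Hence $\mathbb E\|Q(2s-x)\|^2=\mathbb E\|Qx\|^2$, and Cauchy–Schwarz finishes the proof. ∎

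### C.4 Proof of Theorem 4

**Regime I.** Take $\delta=C_2t^{\gamma-1/2}$ with $C_2$ a large constant. For all large $t$, Lemma 11(c) gives $H_t(\delta)+H_{2t}(\delta)\le t/2$. Lemma 12(a) then yields

$$b(t)-b(2t)\le2C_2t^{\gamma-1/2}+2^{-t/4}.$$

Sum this over $t,2t,4t,\dots$. Since $b$ eventually vanishes and $\gamma<1/2$, we get $b(t)\lesssim t^{\gamma-1/2}$. Apply Lemma 10 with $t=\frac12\log n$.

**A common bound for the other cases.** Let $L\ge2$ and $\delta=L^{-2}$. Call a sequence $1\le t_0\le\dots\le t_L$ *admissible* if each consecutive pair satisfies the hypothesis of Lemma 12(b) for every prior.

The projections $Q_k=\Pi_{t_{k+1}}-\Pi_{t_k}$ are mutually orthogonal. Therefore

$$\sum_k\mathbb E\|Q_kx\|^2\le R^2,\qquad\sum_k\mathbb E\|Q_kf\|^2\le R_d^2.$$

Averaging Lemma 12(b) over $0\le k<L$ and applying Cauchy–Schwarz gives

$$\min_k b(t_k)\le\frac3{L^2}+\frac{RR_d}{2L}.$$

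By Lemma 10, an admissible sequence with $t_L\le\frac12\log n$ implies

$$M_1(n)\le\frac{RR_d}{2L}+\frac3{L^2}+R\sqrt B\,n^{-1/4}.\tag{9}$$

**Regimes II and III.** Here $M(m)\lesssim m^{-1/4}$, so Lemma 11(a) gives $H(L^{-2})\lesssim L^8$. For $t\ge L$, Lemma 11(c) gives $H_t(L^{-2})\lesssim L^4t^{2\gamma}$. Thus, for large $L$, the sequence

$$t_0=L,\qquad t_{k+1}=L^9t_k^{2\gamma}$$

is admissible.

In regime II, $t_L=L^{9L+1}$. This is at most $\frac12\log n$ for large $n$ if

$$L=\Big\lfloor\frac{\log\log n}{20\log\log\log n}\Big\rfloor.$$

In regime III, $t_{k+1}\le t_k^{9+2\gamma}$, so $\log t_L\le(9+2\gamma)^L\log L$. We may take $L=\lfloor c\log\log\log n\rfloor$ for a small $c>0$. In both cases, (9) gives $M_1(n)\lesssim\lambda(n)$.

**Part (b) and regime IV.** Lemma 11(a,b) gives $H(L^{-2})\lesssim L^{2/\alpha}$ and $H_t(L^{-2})\lesssim2^t\log L$. For large $L$, the sequence

$$t_0=(3/\alpha)\log L,\qquad t_{k+1}=4^{t_k}$$

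is admissible, because $4^t\ge2^tL^{3/\alpha}$ for $t\ge t_0$.

Since $4t_{k+1}\le2^{4t_k}$, we have $\log^*(4t_L)\le L+\log^*(4t_0)$. Choose

$$L=\log^*n-\big\lceil\sqrt{\log^*n}\,\big\rceil.$$

For large $n$, this gives $\log^*(4t_L)\le\log^*n-2$, and hence $4t_L<\log n$. Now (9) applies with $R=R_g$ and $L/\log^*n\to1$.

**Part (c).** For fixed $L$, Lemma 11(a,b) supplies a finite admissible sequence independent of $n$. Let $n\to\infty$ and then $L\to\infty$ in (9). ∎

## Appendix D. Proof of Theorem 6

Let $n\ge N_1$, and let $\kappa$ be the largest index with $N_\kappa\le n$. Define $\mathcal F_n$ to consist of the block discriminators with $\epsilon_k=0$ for all $k>\kappa$, together with $\mathcal S_1,\dots,\mathcal S_\kappa$.

This class is finite. The vector $(\langle q,f\rangle)_{f\in\mathcal F_n}$ ranges over a polytope as $q$ ranges over $\mathcal P$, and $(P_nf)_{f\in\mathcal F_n}$ takes finitely many values. Hence a measurable minimizer in (1) exists. Any minimizer satisfies

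$$d_{\mathcal F_n}(p,\hat p)\le2d_{\mathcal F_n}(p,P_n).$$

**The omitted discriminators.** Let $g\in G_k$ with $k\ge1$. By Lemma 8(b) and (3),

$$|\langle h_{g'},f_g\rangle|\le\begin{cases}\delta_k,&g'\in G_{k-1},\\ \delta_k+\delta_{k+1},&g'\in G_k,\\ \delta_{k+1},&g'\in G_{k+1},\end{cases}$$

and the inner product is zero for all other $g'$. Thus $|\langle q,f_g\rangle|\le\delta_k$ for every $q\in\mathcal P$. For $f\in\mathcal S_j$ with $j>\kappa$, we have $|\langle q,f\rangle|\le\frac32N_j^{-3/4}\le\frac32n^{-3/4}$. Consequently,

$$d_{\mathcal F}(p,\hat p)\le2d_{\mathcal F_n}(p,P_n)+2\sup_I\sum_{k\in I,\ k>\kappa}a_k\delta_k+3n^{-3/4}.\tag{10}$$

**Stochastic error on $\mathcal S_j$.** Let $j\le\kappa$, and put $\Delta_z=P_ne_z-\langle p,e_z\rangle$ for $z\in Z_j$. The variable $e_z(X_1)$ is bounded by $1$ and is nonzero with probability at most $3/(2N_j)$. Since $N_j\le n$,

$$\mathbb E\Delta_z^4\lesssim(nN_j)^{-2}+(n^3N_j)^{-1}\lesssim(nN_j)^{-2}.$$

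By the Hölder and Jensen inequalities,

$$\mathbb E\,d_{\mathcal S_j}(p,P_n)\le N_j^{3/16}\Big(\sum_{z\in Z_j}\mathbb E\Delta_z^4\Big)^{1/4}\lesssim N_j^{-1/16}n^{-1/2}.$$

The sum over $j$ is $O(n^{-1/2})$.

**Stochastic error on the blocks.** For $0\le k\le\kappa$, put

$$m_k=3\ell_{k+1},\qquad v_k=\sqrt{\frac{m_k}{u_kn}},\qquad W_k=\max_{g\in G_k}|P_nf_g-\langle p,f_g\rangle|.$$

By (2) and $u_k\ge1/k$, we have $m_k/u_k\le N_k$ for $k\ge1$, and also $m_0\le N_1$. Hence $v_k\le1$.

Since $|f_g|\le3/u_k$ and $\mathbb E_pf_g^2\le5/u_k$, Bernstein's tail inequality and a union bound give, for $t\ge1$,

$$\Pr\Big(\max_{k\le\kappa}W_k/v_k>7t\Big)\le\sum_{k\ge0}2\cdot2^{m_k}e^{-tm_k}\lesssim e^{-t}.$$

Therefore $\mathbb E\max_{k\le\kappa}W_k/v_k\lesssim1$. The block discriminators thus contribute at most a constant times $\sup_I\sum_{k\in I,\,k\le\kappa}a_kv_k$.

**Combining the bounds.** Set $\Omega_k=a_k\sqrt{\ell_{k+1}/u_k}$. The term $k=0$ is $O(n^{-1/2})$, so (10) gives

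$$\sup_{p\in\mathcal P}\mathbb E_p\,d_{\mathcal F}(p,\hat p)\lesssim\frac1{\sqrt n}+\sup_I\sum_{k\in I,\ k\ge1}\frac{\Omega_k}{\sqrt{\max(n,N_k)}}.\tag{11}$$

Let $\omega(N)=2^{\sqrt{\log N}}$ in regime IV, and $\omega(N)=(\log N)^\gamma$ otherwise. In every case $\Omega_k\lesssim\omega(N_k)$:

- In regime I and Theorem 5, $\Omega_k\lesssim2^{k\gamma}\lesssim\ell_k^\gamma$.
- In regime II, $u_k(k+1)\le2$, so $\Omega_k\le\sqrt{\ell_k}$.
- In regime III, $\Omega_k\lesssim\ell_k^{\beta/2}\le\ell_k^\gamma$.
- In regime IV, $\Omega_k\le2^{\sqrt{\ell_k}}$.

The function $\omega$ is nondecreasing, and $\omega(N)/\sqrt N$ is eventually decreasing. So each term in (11) is $O(\omega(n)/\sqrt n)$, which settles the cases with singleton blocks.

In regime II, the bounds $\sqrt{\ell_k/\max(n,N_k)}$ increase at least geometrically for $k\le\kappa$ and decrease at least geometrically for $k>\kappa$. Their sum is $O(\sqrt{\log n/n})$.

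The GAN therefore has risk $O(\omega(n)/\sqrt n)$ in every case. This proves Theorem 6 and completes the proofs of Theorems 3 and 5. ∎
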